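# Suboptimal Local Minima Are Typical in Wide Deep Neural Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether large width removes suboptimal local minima is a basic question about deep neural networks (DNNs). For smooth activations, the known counterexamples at arbitrary width use specially constructed labels. The most general one, due to Ding, Li and Sun, needs $n\gtrsim d^2$ samples in dimension $d$ and covers a null set of labels. They asked whether these two restrictions can be removed. We remove both. Fix any depth, the squared or cross-entropy loss, and an activation such as tanh, sigmoid, softplus, SiLU or GELU. Take $n\ge Kd$ Gaussian inputs, where $K$ is a constant, and bounded noisy labels, for example an arbitrary binary labeling with random flips. We prove that, with high probability, the loss at every width has exponentially many local minima whose value is within $O(d/n)$ of that of the best constant predictor. Such minima exist after every label perturbation below a constant size. For activations with positive derivative, wide networks have no suboptimal local minima when $n\le d+1$, so the linear order is optimal.

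## 1 Introduction

The local minima of the training loss are a central object in the theory of deep learning. A network with more neurons than samples can fit its data, and it was long believed that such a network has no suboptimal local minima if its activation is smooth (Yu and Chen, 1995). Ding, Li and Sun (2019) refuted this belief. For generic inputs with $n>d^2/2+3d/2$, they constructed labels for which arbitrarily wide and deep networks have a suboptimal local minimum. These labels form a set of measure zero. They obtained a set of positive measure only for sigmoid networks with one hidden layer and $d=1$.

They left two questions open. Can the restriction $d=O(\sqrt n)$ be removed? Could a deep network, for instance a five-layer sigmoid network, be free of suboptimal local minima once its labels are randomly perturbed? Both ask whether suboptimal minima of wide smooth networks belong only to exceptional data.

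In this work, we answer both questions with a result that can be stated informally as follows.

***Typical data have bad minima at every width:*** *once the sample size exceeds a constant multiple of the input dimension, a random noisy dataset gives networks of all widths local minima that are almost as bad as a constant predictor.*

Here the labels are drawn at random, and we have no control over them. Our freedom lies in choosing which part of the data the network sees. A steep first-layer neuron responds only to a small cap of the input cloud. There are exponentially many nearly disjoint caps, each with $O(d)$ points. Among so many, some carry approximately any label profile that we prescribe in advance. We prescribe a profile that traps a network with one neuron per layer and also penalizes separating copies of those neurons. Copying the neurons then gives a local minimum at every width.

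## 2 Related works

Several results show that wide networks have favorable landscapes in a weaker sense. Nguyen and Hein (2017) prove optimality of critical points under rank and nondegeneracy conditions. Venturi et al. (2019) and Li et al. (2022) exclude suboptimal valleys and basins. These results are compatible with ours, because our minima are not isolated in a wide network.

For activations with an affine piece, suboptimal minima are known to be widespread (Christof and Kowalczyk, 2022). Zimmermann et al. (2026) give a ReLU teacher–student example that persists under arbitrary overparameterization. For smooth activations, Auer et al. (1995) use saturation to construct data on which one neuron has exponentially many minima. The closest works are Ding, Li and Sun (2019) and Petzka and Sminchisescu (2021). Both construct data for which deep and wide smooth networks have suboptimal minima.

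Neuron splitting goes back to Fukumizu and Amari (2000), who identified the matrix that decides whether a split minimum remains a minimum. Liu et al. (2019) call it the splitting matrix, and Ding, Li and Sun (2026) refine the analysis for two layers. We use the splitting embedding of deep networks of Zhang et al. (2021). Our Proposition 1 is an all-layer version of the criterion of Fukumizu and Amari (2000) and Petzka and Sminchisescu (2021). Our contribution is to show that random data satisfy this criterion.

Two further techniques are borrowed. Lemma 4 boosts a second-moment bound by concentration, as in Frieze (1990). Theorem 2 combines linear independence of the inputs (Gori and Tesi, 1992) with the kernel perturbation used for linear networks by Laurent and von Brecht (2018).

## 3 Main results

This section gives the assumptions and an informal account of the results. Precise statements are in Section 5, and proofs are in the Appendix.

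### 3.1 Characteristics of the local minima

**Assumption.**

(i) The network is fully connected, with $L\ge2$ layers, biases and a scalar output.

(ii) The loss is the squared loss or the binary cross-entropy.

(iii) The activation is admissible.

(iv) The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a nondegenerate Gaussian law on $\mathbb R^d$, and the labels are $\eta$-noisy.

**Definition 1 (admissible activation).** A real analytic function $\sigma:\mathbb R\to\mathbb R$ is admissible if:

(a) $\sigma'(z)\to0$ as $z\to-\infty$, and $|\sigma''(z)|\le C_\sigma e^{-c_\sigma|z|}$ for some $C_\sigma,c_\sigma>0$;

(b) an identity $P_2\sigma''+P_1\sigma'+c_1\sigma+c_0\equiv0$, with polynomials $P_1,P_2$ and constants $c_0,c_1$, holds only if all four coefficients vanish.

**Definition 2 (noisy labels).** Labels $y_i\in[-1,1]$ are $\eta$-noisy if they are independent given $X$ and, for every $i$,
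$$\mathbb P(y_i\ge\bar\mu+\eta\mid X)\ge\eta,\qquad \mathbb P(y_i\le\bar\mu-\eta\mid X)\ge\eta,\qquad\text{where }\bar\mu=\frac1n\sum_j\mathbb E[y_j\mid X].$$
The conditional laws may depend on $X$ arbitrarily. The definition implies $|\bar\mu|\le1-\eta$.

**Proposition (splitting preserves stable minima, informal Prop. 1).** *If a network with one neuron per layer is at a local minimum with positive definite splitting matrices, then copying its neurons gives a local minimum at every width.*

**Proposition (noisy data contain every profile, informal Prop. 2).** *If $n/d$ is large, then in many caps of the input cloud the labels approximately follow a prescribed function of the height in the cap.*

**Theorem (typical suboptimal minima, informal Theorem 1).** *If $n\ge Kd$, then with high probability networks of all widths have at least $2^d$ local minima with distinct output functions and nearly the loss of the best constant.*

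**Theorem (few samples, informal Theorem 2).** *If $n\le d+1$ and $\sigma'>0$, then all local minima of a sufficiently wide network are global.*

**Remark.** Local minima of analytic functions are stable under gradient flow (Absil and Kurdyka, 2006). By the Łojasiewicz inequality, nearby trajectories converge to points with the same loss. Thus any initialization law with full support is trapped with positive probability.

### 3.2 Examples

**Activations.** Tanh, sigmoid and SiLU are meromorphic with infinitely many simple poles. In Definition 1(b), the poles of order three force $P_2=0$. Those of order two then force $P_1=0$, and so $c_1=c_0=0$.

For softplus, $\sigma'$ has infinitely many simple poles, so $\sigma$ has no meromorphic extension. This forces $c_1=0$, and comparing pole orders finishes the argument.

For GELU, $\sigma=z\Phi$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The functions $1,\Phi,\varphi$ are linearly independent over the polynomials. Hence $c_0=0$, $P_1=-c_1z$ and $(2-z^2)P_2=c_1z^2$. Setting $z=\sqrt2$ gives $c_1=0$, so all coefficients vanish.

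All five activations satisfy Definition 1(a).

**Labels.** The following labels are $\eta$-noisy, with $\eta$ independent of $n$ and $d$:

- any $\pm1$ labeling of the inputs, with each label flipped independently with a fixed probability in $(0,1/2]$;
- $y_i=f^*(x_i)+\xi_i$ clipped to $[-1,1]$, where $|f^*|\le1/2$ and the $\xi_i$ are independent centered Gaussians of any fixed positive variance;
- i.i.d. labels from a fixed nonconstant law on $[-1,1]$, independent of the inputs.

## 4 Preliminaries

### 4.1 Deep neural networks

The widths are $m_0=d,m_1,\dots,m_{L-1},m_L=1$. For parameters $\theta=(W^{[l]},b^{[l]})_{l=1}^L$, set
$$h^{[0]}=x,\qquad z^{[l]}=W^{[l]}h^{[l-1]}+b^{[l]},\qquad h^{[l]}=\sigma(z^{[l]}),\qquad f_\theta(x)=z^{[L]}.$$

**Definition 3 (chain).** A chain is a network with $m_1=\dots=m_{L-1}=1$. We write its parameters as $p=(p_l)_{l=1}^L$, with $p_l=(w_l,b_l)$. We write $z_l,h_l$ for its pre-activations and activations, and set $\tilde h_l=(h_l,1)$. Thus $z_l=p_l\cdot\tilde h_{l-1}$.

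### 4.2 Loss function

Both losses have the form
$$\ell(f,y)=\Lambda(f)-yf+\Lambda^*(y),\qquad \Lambda(f)=\tfrac12f^2\quad\text{or}\quad\Lambda(f)=\log(2\cosh f),$$
where $\Lambda^*$ is the convex conjugate. We have $0<\Lambda''\le1$ and $\inf_f\ell(f,y)=0$, and the range of $\Lambda'$ contains $(-1,1)$. Define
$$R(\theta)=\frac1n\sum_i\ell(f_\theta(x_i),y_i),\qquad R_{\rm const}=\inf_{c\in\mathbb R}\frac1n\sum_i\ell(c,y_i),\qquad r_i=\Lambda'(f_\theta(x_i))-y_i.$$
Then $R(\theta)=0$ exactly when all residuals $r_i$ vanish. A local minimum is *suboptimal* if its value exceeds $\inf R$. For balanced $\pm1$ labels, $R_{\rm const}$ is $1/2$ or $\log2$, respectively.

### 4.3 Probabilistic tools

We use three published inequalities. The $\epsilon$'s below are independent uniform signs. All our suprema reduce to countable ones by continuity.

**(T1)** (Maurer, 2016.) If real functions $\phi_i$ and vector functions $a_i$ satisfy $|\phi_i(\beta)-\phi_i(\beta')|\le|a_i(\beta)-a_i(\beta')|$, then
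$$\mathbb E\sup_\beta\sum_i\epsilon_i\phi_i(\beta)\le\sqrt2\,\mathbb E\sup_\beta\sum_{i,j}\epsilon_{ij}a_i(\beta)_j.$$

**(T2)** (Bousquet, 2002.) Let the $x_i$ be i.i.d. and $Z=\sup_\phi|\sum_i(\phi(x_i)-\mathbb E\phi)|$, where $|\phi|\le B$ and $n\mathbb E\phi^2\le v$ for all $\phi$ in the class. There is an absolute constant $C$ such that, for $s>0$,
$$\mathbb P\big(Z>2\mathbb EZ+C(\sqrt{vs}+Bs)\big)\le e^{-s}.$$

**(T3)** (Talagrand, 1995.) Let $A,B$ be events in a product probability space. Suppose that for each $y\in A$ there is a nonnegative vector $a$ with $|a|\le1$ and $\sum_i a_i\mathbf 1\{y_i\ne y_i'\}\ge s$ for all $y'\in B$. Then $\mathbb P(A)\mathbb P(B)\le e^{-s^2/4}$.

## 5 Stable chains

We first reduce the problem to chains.

**Definition 4 (equal splitting).** Given a chain $p$ and any widths, define $\mathcal T(p)$ as follows. Every row of $W^{[1]}$ is $w_1$. For $l\ge2$, every entry of $W^{[l]}$ is $w_l/m_{l-1}$. Every entry of $b^{[l]}$ is $b_l$. The resulting network has the same output function as the chain.

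**Definition 5 (stable chain).** A chain is stable if it is a local minimum of the loss among chains and its splitting matrices
$$S_l=\sum_{i=1}^n r_i\Big(\frac{\partial f}{\partial h_l}\,\sigma''(z_l)\,\tilde h_{l-1}\tilde h_{l-1}^\top\Big)(x_i),\qquad 1\le l\le L-1,$$
are all positive definite.

**Proposition 1 (splitting preserves stable minima).** *If $p^*$ is stable, then for all widths $\mathcal T(p^*)$ is a local minimum with positive loss.*

Next we design a residual profile for a chain with a scalar input.

**Lemma 1 (adding a layer).** *Let $h$ be a nonconstant analytic function on $\mathbb R$, and let $\mathcal V$ be a finite-dimensional space of analytic functions on $\mathbb R$. For a dense set of $(w,b)\in\mathbb R^2$, the identity*
$$Q_2\,\sigma''(wh+b)+Q_1\,\sigma'(wh+b)+c_1\sigma(wh+b)+c_0\equiv0,\qquad Q_1,Q_2\in\mathcal V,$$
*forces $Q_1=Q_2=0$ and $c_0=c_1=0$.*

Consider $D$ hidden layers with scalar input $h_0=s$ and parameters $\vartheta=(w_1,b_1,\dots,w_D,b_D)$. Write $\nabla=\nabla_\vartheta$ and
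$$B^D_l(s)=\frac{\partial h_D}{\partial h_l}\,\sigma''(z_l)\,\tilde h_{l-1}\tilde h_{l-1}^\top\in\mathbb R^{2\times2},\qquad 1\le l\le D.$$

**Lemma 2 (a trapping profile).** *For every $D\ge1$ there are $\vartheta_0$, with all $w_l>3/c_\sigma$, and $g\in C_c^\infty(\mathbb R)$ such that at $\vartheta_0$*
$$\int g=0,\quad\int gh_D=0,\quad\int g\nabla h_D=0,\quad\int g\nabla^2h_D\succ0,\quad\int gB_l^D\succ0\ \ (1\le l\le D).$$

We now look for this profile in the data. Until Theorem 1, take $x_i\sim N(0,I_d)$. Given a cap size $k>0$, define $\rho>0$ by $n\varphi(\rho)/\rho=k$. Thus $\rho\to\infty$ as $n/k\to\infty$. For a unit vector $u$, the height of $x_i$ in the cap is $t_i=\rho(u\cdot x_i-\rho)$. Its density is
$$\frac kn\,e^{-t-t^2/(2\rho^2)}\le\frac kn\,e^{-t}.\tag{1}$$

Below, $v$ and $e$ range over the unit ball of $u^\perp$. For a function $\psi(t,V,U)$ and $G\sim N(0,I_d)$, write
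$$\psi[i]=\psi(t_i,v\cdot x_i,e\cdot x_i),\qquad\langle\psi\rangle=\int\mathbb E\,\psi(t,v\cdot G,e\cdot G)\,e^{-t}dt.$$
The second quantity depends on $v,e$ only through their $2\times2$ Gram matrix. Put
$$\omega(t,V,U)=\frac{1+(t+V)^2+U^2}{1+e^{-3(t+V)/2}}.$$

A *test family* consists of functions $\psi_\beta(t,V,U)$ indexed by a compact subset $\mathcal P$ of a Euclidean space. We require joint $C^1$ regularity near $\mathcal P\times\mathbb R^3$ and a uniform bound $|\psi_\beta|\le C\omega$. A finite union of test families is a test family.

**Lemma 3 (points far from the cap).** *For every $\varepsilon>0$ there are $T,C$ such that, if $k\ge Cd$ and $u$ is fixed, then with probability at least $1-C/k$,*
$$\sup_{v,e}\sum_i\omega[i]\,\mathbf 1\{(t_i,v\cdot x_i,e\cdot x_i)\notin[-T,T]^3\}\le\varepsilon k.$$

**Lemma 4 (matching one of many patterns).** *Let $y_1,\dots,y_n$ be independent. Let $I_1,\dots,I_N$ be index sets of size at most $M$, with pairwise intersections of size at most $M'$. For $i\in I_u$, let $Y_{u,i}$ be a set with $\mathbb P(y_i\in Y_{u,i})\ge q>0$. Suppose $N\ge q^{-M}$. For $j>0$, with probability at least $1-2q^{-M'}e^{-j^2/(4M)}$, some $u$ satisfies $y_i\in Y_{u,i}$ for all but at most $j$ indices $i\in I_u$.*

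**Proposition 2 (noisy data contain every profile).** *Fix $\eta,\delta,\varepsilon\in(0,1)$ and a test family. There are $K_1,K_2$ with the following property. Let $d\ge2$, $n\ge K_2d$ and $k=K_1d$. Let the labels be $\eta$-noisy, and let $\mu:\mathbb R\to[\bar\mu-\eta,\bar\mu+\eta]$ be a profile, which may depend measurably on $X$. With probability at least $1-\delta/d$, there are $2^d$ unit vectors $u$, pairwise satisfying $|u\pm u'|>2/\rho$, for each of which*
$$\sup_{\beta,v,e}\Big|\frac1k\sum_i\psi_\beta[i]-\langle\psi_\beta\rangle\Big|\le\varepsilon,\tag{2}$$
$$\sup_{\beta,v,e}\Big|\frac1k\sum_i(y_i-\mu(t_i))\psi_\beta[i]\Big|\le\varepsilon.\tag{3}$$

**Theorem 1 (typical suboptimal minima).** *Under the Assumption, for every $\delta\in(0,1)$ there are $K,C,\varepsilon_0>0$, depending only on $L,\sigma,\ell,\eta,\delta$, with the following property. Let $d\ge2$ and $n\ge Kd$. With probability at least $1-\delta/d$, simultaneously for all widths $m_1,\dots,m_{L-1}\ge1$ and all $y'\in[-1,1]^n$ with $\|y'-y\|_\infty\le\varepsilon_0$, the loss on $(X,y')$ has at least $2^d$ local minima with distinct output functions. Each satisfies*
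$$R(\theta)>0,\qquad |R(\theta)-R_{\rm const}|\le C\,\frac dn.$$
*If $m_{L-1}\ge n$, then $\inf R=0$, so all of them are suboptimal.*

Ding, Li and Sun (2019) use the squared loss and no output bias. Their two restrictions can be removed in that model as well.

**Corollary 1 (no output bias).** *Consider the squared loss. With the probability in Theorem 1, there are $b\in\mathbb R$ and an open neighborhood of $(X,y-b\mathbf 1)$ with the following property. On every dataset in this neighborhood, every $L$-layer network without output bias and with $m_{L-1}\ge n$ has a suboptimal local minimum.*

**Theorem 2 (few samples).** *Suppose $\sigma'>0$, all hidden widths are at least $n$, and the inputs are affinely independent. Then, for any labels, every local minimum has zero loss. Gaussian inputs are almost surely affinely independent when $n\le d+1$.*

## 6 Conclusion and discussion

We have shown that suboptimal local minima of wide smooth networks occur on typical noisy data, at any fixed depth, and that small label perturbations do not remove them. For tanh, sigmoid and softplus, Theorems 1 and 2 locate their appearance at $n=\Theta(d)$. A width that grows with $n$, however fast, does not change this conclusion.

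The result concerns the landscape. It does not say that standard initialization is likely to reach these minima, whose first-layer neurons are saturated on most of the data. It does show that a convergence theory for wide smooth networks on noisy data must use the initialization or the dynamics.

Our constant $K$ is very large, and we do not determine the best one. The theorem holds with high probability over Gaussian inputs, and we do not prove it for almost every input configuration. We also use bounded labels, because a single large residual can make a splitting matrix indefinite. Other input laws, unbounded noise and vector outputs are left for future study.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.
- P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
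- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique* 334, 2002.
- C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262, 2022.
- T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
- T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
- A. Frieze. On the independence number of random graphs. *Discrete Mathematics* 81, 1990.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- M. Gori and A. Tesi. On the problem of local minima in backpropagation. *IEEE TPAMI* 14, 1992.
- T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.
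- D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. *SIAM J. Optimization* 32, 2022.
- Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.
- H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR* 22, 2021.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.
- X.-H. Yu and G.-A. Chen. On the local minima free condition of backpropagation learning. *IEEE Trans. Neural Networks* 6, 1995.
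- Y. Zhang, Z. Zhang, T. Luo and Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. *NeurIPS*, 2021.
- J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Appendix

### Proof of Proposition 1 (splitting preserves stable minima)

Since $S_1\succ0$, some residual is nonzero, so the loss is positive. Also $w_l^*\ne0$ for $l\ge2$, because $\partial f/\partial h_1$ contains each of these weights as a factor.

We introduce coordinates near $\mathcal T(p^*)$. For $l\ge2$, let $w_{l,j}\ne0$ be the sum of row $j$ of $W^{[l]}$, and write $W^{[l]}_{jj'}=w_{l,j}\Pi^l_{jj'}$. Each row of $\Pi^l$ sums to one. Let $w_{1,j}$ be row $j$ of $W^{[1]}$. Define row vectors $\pi^L=(1)$ and $\pi^{l-1}=\pi^l\Pi^l$, whose entries also sum to one. Decompose
$$(w_{l,j},b^{[l]}_j)=p_l+\xi_{l,j},\qquad\sum_j\pi^l_j\xi_{l,j}=0.\tag{4}$$
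As $\theta\to\mathcal T(p^*)$, we have $p\to p^*$ and $\xi\to0$, and each $\Pi^l$ tends to the uniform matrix. When $\xi=0$, the network computes the same function as the chain $p$, for every $\Pi$.

Replace $\xi$ by $\tau\xi$, and let dots denote derivatives at $\tau=0$. Then
$$\dot z_{l,j}=\xi_{l,j}\cdot\tilde h_{l-1}+w_l\sum_{j'}\Pi^l_{jj'}\dot h_{l-1,j'},\qquad\dot h_{l,j}=\sigma'(z_l)\dot z_{l,j},$$
where the sum is absent for $l=1$. By (4) and induction, $\sum_j\pi_j^l\dot z_{l,j}=0$ for all $l$. In particular $\dot f=0$, and hence $\dot R=0$, for every $p$ and $\Pi$.

Now take $p=p^*$ and $\Pi$ uniform. The sum in the last display vanishes, and a second differentiation gives $\ddot z_{1,j}=0$ and
$$\ddot z_{l+1,j}=\frac{w_{l+1}}{m_l}\sum_{j'}\ddot h_{l,j'},\qquad\ddot h_{l,j}=\sigma'(z_l)\ddot z_{l,j}+\sigma''(z_l)(\xi_{l,j}\cdot\tilde h_{l-1})^2.$$
Unrolling this recursion and using $\dot f=0$ yields
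$$\ddot R=\frac1n\sum_{l=1}^{L-1}\frac1{m_l}\sum_j\xi_{l,j}^\top S_l\,\xi_{l,j}.$$
Condition (4) forces $\xi_{L,1}=0$, so this is positive for every unit $\xi$ satisfying (4).

By continuity and compactness, $d^2R/d\tau^2$ stays positive for all nearby $p,\Pi$, all small $\tau$, and all unit $\xi$ satisfying (4). Every nearby $\theta$ therefore has $R(\theta)\ge R(p)\ge R(p^*)$. ∎

### Proof of Lemma 1 (adding a layer)

Choose $s_0$ with $h'(s_0)\ne0$. By Gaussian elimination on Taylor series, $\mathcal V$ has a basis $q_j(s)=(s-s_0)^{o_j}(1+O(s-s_0))$ with distinct orders $o_j$.

Set $b=-wh(s_0)$ and $s=s_0+z/(wh'(s_0))$. As $w\to\infty$, we have $wh(s)+b\to z$ and $(wh'(s_0))^{o_j}q_j(s)\to z^{o_j}$. After this rescaling, the functions
$$q_j\sigma''(wh+b),\quad q_j\sigma'(wh+b),\quad\sigma(wh+b),\quad1\tag{5}$$
converge pointwise to $z^{o_j}\sigma''(z)$, $z^{o_j}\sigma'(z)$, $\sigma(z)$ and $1$. The limits are linearly independent by Definition 1(b). Hence the functions (5) are independent for some $(w,b)$.

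Their evaluation determinant at suitable fixed points is then a nonzero analytic function of $(w,b)$. It is therefore nonzero on a dense set. ∎

### Proof of Lemma 2 (a trapping profile)

We choose the parameters layer by layer so that the following statement holds.

$(I_D)$: If $A,A_1,\dots,A_D$ are positive semidefinite and
$$\operatorname{tr}(A\nabla^2h_D)+\sum_l\operatorname{tr}(A_lB_l^D)+\gamma\cdot\nabla h_D+c_1h_D+c_0\equiv0,\tag{6}$$
then $A$, all $A_l$, $\gamma$, $c_1$ and $c_0$ vanish.

Statement $(I_0)$ says that $s$ and $1$ are independent. Assume $(I_{D-1})$. Identity (6) has the form $Q_2\sigma''(z_D)+Q_1\sigma'(z_D)+c_1\sigma(z_D)+c_0\equiv0$, with
$$Q_2=\nabla z_D^\top A\nabla z_D+\tilde h_{D-1}^\top A_D\tilde h_{D-1},$$
$$Q_1=\operatorname{tr}(A\nabla^2z_D)+w_D\sum_{l<D}\operatorname{tr}(A_lB_l^{D-1})+\gamma\cdot\nabla z_D.$$
Since $\nabla z_D=(w_D\nabla h_{D-1},h_{D-1},1)$, both functions lie in a finite-dimensional space that does not depend on $(w_D,b_D)$ or on the coefficients in (6). Choose $(w_D,b_D)$ by Lemma 1, with $w_D>3/c_\sigma$. Then (6) forces $Q_1=Q_2=0$ and $c_0=c_1=0$.

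Both terms of $Q_2$ are nonnegative, so both vanish. The entries of $\nabla z_D$ are independent by $(I_{D-1})$, so $A=0$ and $A_D=0$. The identity $Q_1=0$ is now an instance of $(I_{D-1})$. This proves $(I_D)$.

Consider the tuples $(\int g\nabla^2h_D,\int gB_1^D,\dots,\int gB_D^D)$, as $g\in C_c^\infty$ ranges over functions orthogonal to $1$, $h_D$ and the entries of $\nabla h_D$. They form a linear space.

Suppose this space misses the open convex cone of positive definite tuples. By separation, it is orthogonal to a nonzero positive semidefinite tuple $(A,A_1,\dots,A_D)$. The function $\operatorname{tr}(A\nabla^2h_D)+\sum_l\operatorname{tr}(A_lB_l^D)$ then annihilates every such $g$. It is therefore a linear combination of $1$, $h_D$ and the entries of $\nabla h_D$, contradicting $(I_D)$. ∎

### Proof of Lemma 3 (points far from the cap)

Let $\lambda(t)=\lambda_0+32|t|+t_+^2$, with $\lambda_0\ge1$, and put
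$$\Xi=\sup_e\sum_i\big((e\cdot x_i)^2-\lambda(t_i)\big)_+.$$
Take a $1/2$-net $\mathcal N$ of the unit sphere of $u^\perp$ with $|\mathcal N|\le5^d$. For every index set $I$, we have $\sum_{i\in I}(e\cdot x_i)^2\le4\max_{e'\in\mathcal N}\sum_{i\in I}(e'\cdot x_i)^2$. Taking $I$ to be the set of positive terms gives
$$\Xi\le\max_{e'\in\mathcal N}\sum_i\big(4(e'\cdot x_i)^2-\lambda(t_i)\big)_+.$$
The variable $e'\cdot x_i$ is standard normal and independent of $t_i$. By (1),
$$\mathbb E\exp\Big(\tfrac1{16}\big(4(e'\cdot x_i)^2-\lambda(t_i)\big)_+\Big)\le1+\sqrt2\,e^{-\lambda_0/16}\,\mathbb Ee^{-2|t_i|}\le1+\frac{2k}ne^{-\lambda_0/16}.$$
Hence $\mathbb P(\Xi>\varepsilon k)\le5^d\exp(2ke^{-\lambda_0/16}-\varepsilon k/16)$. This is at most $e^{-\varepsilon k/32}$ when $\lambda_0$ and $k/d$ are large. Fix such a $\lambda_0$.

Write $Q=\max(V^2,U^2)$. We always have $\omega\le2+2t_+^2+3Q$. If $Q\ge2\lambda(t)$, this is at most $4Q\le8(Q-\lambda(t))$. Such points contribute at most $16\,\Xi$ in total.

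For the other points, $\omega\le\bar\omega(t):=\sup\{\omega(t,V,U):Q\le2\lambda(t)\}$. The function $\bar\omega$ is $O(t^2)$ at $+\infty$ and $O(e^{5t/4})$ at $-\infty$. Thus $\int(\bar\omega+\bar\omega^2)e^{-t}dt<\infty$. Choose $T_0$ with $\int_{|t|>T_0}\bar\omega e^{-t}dt\le\varepsilon$. By (1) and Chebyshev's inequality,
$$\sum_{|t_i|>T_0}\bar\omega(t_i)\le2\varepsilon k$$
with probability at least $1-C/k$.

Take $T\ge\max(T_0,\sqrt{2\lambda(T_0)})$. A point outside $[-T,T]^3$ with $Q<2\lambda(t)$ must have $|t|>T_0$. The total is therefore at most $18\varepsilon k$. Rescaling $\varepsilon$ finishes the proof. ∎

### Proof of Lemma 4 (matching one of many patterns)

Let $A_u$ be the event that $y_i\in Y_{u,i}$ for all $i\in I_u$. Set $Z=\sum_u\mathbf 1_{A_u}/\mathbb P(A_u)$. For $u\ne u'$, independence gives $\mathbb P(A_u\cap A_{u'})\le q^{-M'}\mathbb P(A_u)\mathbb P(A_{u'})$. Therefore
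$$\mathbb EZ=N,\qquad\mathbb EZ^2\le Nq^{-M}+N^2q^{-M'}\le2N^2q^{-M'}.$$
By Cauchy–Schwarz, $A=\bigcup_uA_u$ has probability at least $q^{M'}/2$.

Let $B$ be the event that every pattern has more than $j$ mismatches. If $y\in A_u$ and $y'\in B$, then $y$ and $y'$ differ in more than $j$ coordinates of $I_u$. Applying (T3) with weights $\mathbf 1_{I_u}/\sqrt M$ gives $\mathbb P(A)\mathbb P(B)\le e^{-j^2/(4M)}$. ∎

### Proof of Proposition 2 (noisy data contain every profile)

After rescaling, assume $|\psi_\beta|\le\omega$. By adjoining a multiplier in $[-1,1]$ to $\beta$, assume that the family is closed under negation. It suffices to prove (2) and (3) with $4\varepsilon$. The constants $C,c,C_2$ below depend only on $\eta,\varepsilon$ and the family. We choose $K_1\ge1$ after them, and $K_2$ last.

*Step 1: truncation.* Take $T$ from Lemma 3. Enlarge it so that the part of $\langle\omega\rangle$ outside $[-T,T]^3$ is at most $\varepsilon$ for all $v,e$. Dominated convergence allows this, since $|v\cdot G|$ and $|e\cdot G|$ are bounded by the norm of a two-dimensional standard Gaussian.

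Multiply $\psi_\beta$ by a smooth $[0,1]$-valued cutoff that equals one on $[-T,T]^3$ and vanishes outside $[-2T,2T]^3$. Call the product $\phi_\beta$. These functions are uniformly bounded and uniformly Lipschitz in $(\beta,V,U)$.

Put $I_u=\{i:|t_i|\le2T\}$ and $M=3e^{2T}k$. Then $\mathbb E|I_u|\le M/3$. Let $x_i^\perp$ be the projection of $x_i$ onto $u^\perp$. Apply (T1) to the vectors $C\mathbf 1_{I_u}(i)(\beta,v\cdot x_i,e\cdot x_i)$, followed by Cauchy–Schwarz. For any numbers $|\xi_i|\le2$, this gives
$$\mathbb E_\epsilon\sup_{\beta,v,e}\sum_i\epsilon_i\xi_i\phi_\beta[i]\le C\Big(|I_u|+\sum_{i\in I_u}|x_i^\perp|^2\Big)^{1/2}.\tag{7}$$

*Step 2: good directions.* Call $u$ good if the conclusion of Lemma 3 holds and
$$|I_u|\le M,\qquad\sum_{i\in I_u}|x_i^\perp|^2\le2Md,\qquad\sup_{\beta,v,e}\Big|\sum_i(\phi_\beta[i]-\mathbb E\phi_\beta[i])\Big|\le\varepsilon k.$$
The first two bounds fail with probability at most $C/k$, by Chebyshev's inequality. By symmetrization and (7), the last supremum has expectation at most $C\sqrt{kd}$. Also $n\mathbb E\phi_\beta[1]^2\le Ck$. By (T2), the last bound fails with probability at most $e^{-ck}$ when $K_1$ is large.

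Thus each fixed $u$ is good with probability at least $1-C/k$. By (1), $(n/k)\mathbb E\phi_\beta[1]$ is uniformly within $\varepsilon$ of $\langle\phi_\beta\rangle$ when $\rho$ is large. Every good direction then satisfies (2) with $4\varepsilon$.

*Step 3: a pattern for each good direction.* Choose $\varepsilon'\in(0,1)$ with $(3e^{2T}+2)\varepsilon'\sup|\phi_\beta|\le\varepsilon$, and set $q=\eta\varepsilon'/3$.

Condition on $X$. By the pigeonhole principle, each $i$ has intervals $Y_i^+\subset[\bar\mu+\eta,1]$ and $Y_i^-\subset[-1,\bar\mu-\eta]$ of length at most $\varepsilon'$ and conditional probability at least $q$. Pick points $y_i^\pm\in Y_i^\pm$.

Fix a good $u$. For $i\in I_u$, draw independent $\zeta_i\in\{y_i^-,y_i^+\}$ with mean $\mu(t_i)$. Symmetrization and (7) give
$$\mathbb E_\zeta\sup_{\beta,v,e}\Big|\sum_{i\in I_u}(\zeta_i-\mu(t_i))\phi_\beta[i]\Big|\le C\sqrt{kd}\le\varepsilon k$$
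when $K_1$ is large. Fix an outcome for which the supremum is at most $\varepsilon k$. Let $Y_{u,i}$ be the interval containing $\zeta_i$.

Suppose $y_i\in Y_{u,i}$ for all but at most $\varepsilon'k$ indices in $I_u$. Replacing $\zeta$ by $y$ changes the sum by at most $(\varepsilon'M+2\varepsilon'k)\sup|\phi_\beta|\le\varepsilon k$. Removing the cutoff changes it by at most $2\varepsilon k$. Hence (3) holds with $4\varepsilon$.

*Step 4: many nearly disjoint caps.* Set
$$N=\lceil q^{-M}\rceil,\qquad\varepsilon''=\frac{\varepsilon'^2}{24e^{2T}\log(1/q)}.$$
Since $k\ge d$, we have $2^{d+1}N\le e^{C_2k}$ for a constant $C_2$. Put $\Delta=\frac12e^{-2C_2K_1}$. By volume comparison, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains at least $(2\Delta)^{-(d-1)}\ge e^{C_2k}$ points at mutual distance at least $\Delta$. Lift $2^{d+1}N$ of them to the upper unit hemisphere. These deterministic candidates satisfy $|u\pm u'|\ge\Delta$.

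By Markov's inequality, at least half of the candidates are good with probability at least $1-2C/k$.

If $i\in I_u\cap I_{u'}$, then $(u+u')\cdot x_i\ge2\rho-4T/\rho$, while $|u+u'|^2\le4-\Delta^2$. For large $\rho$, it follows that
$$\frac1k\mathbb E|I_u\cap I_{u'}|\le\gamma(\rho):=\frac\rho{\varphi(\rho)}\exp\Big(-\frac{(2\rho-4T/\rho)^2}{2(4-\Delta^2)}\Big),$$
and $\gamma(\rho)\to0$ as $\rho\to\infty$. The intersection size is binomial, so
$$\mathbb P(|I_u\cap I_{u'}|>\varepsilon''k)\le\big(3\gamma(\rho)/\varepsilon''\big)^{\varepsilon''k}.$$
For large $K_2$, this is at most $e^{-(2C_2+1)k}$, and also $\Delta>2/\rho$. A union bound shows that all intersections have size at most $\varepsilon''k$ with probability at least $1-e^{-k}$.

*Step 5: matching.* Condition on an $X$ satisfying both conclusions of Step 4. Form $2^d$ disjoint groups of $N$ good candidates. Apply Lemma 4 to each group with $j=\varepsilon'k$ and $M'=\varepsilon''k$. By the choice of $\varepsilon''$, a group fails with probability at most $2e^{-j^2/(8M)}\le2e^{-ck}$.

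The total failure probability is at most $2C/k+e^{-k}+2^{d+1}e^{-ck}$. This is at most $\delta/d$ when $K_1$ is large. ∎

### Proof of Theorem 1 (typical suboptimal minima)

An invertible affine change of the inputs can be absorbed in the first layer. We may therefore assume $x_i\sim N(0,I_d)$. By Proposition 1, it suffices to find suitable stable chains.

*Step 1: decay bounds.* Let $D=L-1$, and take $\vartheta_0,g$ from Lemma 2. Scale $g$ so that $|e^tg(t)|\le\eta/2$. Define
$$\bar h_\vartheta(s)=h_D(s)-h_D(-\infty),\qquad\bar B_l(s)=B_l^D(s)-B_l^D(-\infty).$$
Write $\bar B_1=B_1^D=\chi(s)(s,1)(s,1)^\top$. Uniformly for $\vartheta$ near $\vartheta_0$,
$$|\bar h|\le C(1+|s|)\min(1,e^{2s}),\qquad|\chi|\le Ce^{-2|s|},\qquad|\bar B_l|\le C\min(1,e^{2s})\quad(l\ge2).\tag{8}$$
The first and second derivatives of $\bar h$ in $(\vartheta,s)$ are bounded by $C(1+s^2)\min(1,e^{2s})$.

To check these bounds for $s\le0$, note that $h_1-\sigma(-\infty)$, $\sigma'(z_1)$ and $\sigma''(z_1)$ are $O(e^{2s})$, by Definition 1(a) and $w_1>2/c_\sigma$. All later quantities are smooth functions of $h_1$ and $\vartheta$. For $s\ge0$, use the boundedness of $\sigma'$ and the decay of $\sigma''$. In particular, $\sigma''(z_l)h_{l-1}^2$ is bounded because $h_{l-1}=(z_l-b_l)/w_l$. These bounds justify the integrations and differentiations below.

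*Step 2: the label profile.* For $\bar\mu\in[-1+\eta,1-\eta]$, define $c_0$ by $\Lambda'(c_0)=\bar\mu$. Let $\phi_1,\phi_2,\dots$ be $\bar h$ and the entries of $\nabla\bar h$, at $\vartheta_0$. They are independent by $(I_D)$. Choose $g_j\in C_c^\infty$ with $\int g_j\phi_{j'}=\mathbf 1\{j=j'\}$. For a small $a_0>0$, put
$$\tilde g=g-\sum_jg_j\int\phi_j(t)\big(\Lambda'(c_0+a_0\bar h(t))-\bar\mu\big)e^{-t}dt,\qquad\mu(t)=\bar\mu-e^t\tilde g(t).$$
Define the signed residual measure
$$d\nu=\big(\Lambda'(c_0+a_0\bar h(t))-\mu(t)\big)e^{-t}dt.$$
Since $|\Lambda'(c_0+a_0\bar h)-\bar\mu|\le a_0|\bar h|$, the integrals below differ by $O(a_0)$ from those against $g\,dt$. Subtracting limits does not affect integrals against $g$, because $\int g=0$. We can thus fix $a_0$, uniformly in $\bar\mu$, so that $|\mu-\bar\mu|\le\eta$ and, at $\vartheta_0$,
$$\int\bar h\,d\nu=0,\quad\int\nabla\bar h\,d\nu=0,\quad\int\nabla^2\bar h\,d\nu\succ0,\quad\int\bar B_l\,d\nu\succ0.\tag{9}$$
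The two equalities are exact by the definition of $\tilde g$.

*Step 3: the limit landscape.* For a unit vector $u$, consider the chains
$$f(x)=c+a\bar h_\vartheta(s),\qquad s=\rho(u\cdot x-\rho)+v\cdot x,\qquad v\perp u.\tag{10}$$
For $w_1>0$, the variables $(c,a,\vartheta,v)$ are coordinates on an open subset of the space of chains. With $s=t+V$ and $\alpha\in\mathbb R^2$, define
$$\begin{aligned}
\Psi_0&=\Lambda(c+a\bar h(s))-\Lambda(c)-y\,a\bar h(s),\\
\Psi_1&=\big(\Lambda'(c+a\bar h(s))-y\big)\,a\chi(s)(\alpha_1s+\alpha_2+U)^2,\\
\Psi_l&=\big(\Lambda'(c+a\bar h(s))-y\big)\,a\,\alpha^\top\bar B_l(s)\alpha\qquad(2\le l\le D).
\end{aligned}$$
We normalize by $|\alpha|^2+|e|^2=1$ for $l=1$, and by $|\alpha|=1$ for $l\ge2$. Let $J_l=\langle\Psi_l|_{y=\mu(t)}\rangle$. Each $J_l$ is a continuous function of finitely many variables, including the Gram matrix of $(v,e)$. It does not depend on $d$ or $n$.

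The function $J_0$ depends on $v$ only through $\varsigma=|v|$, and it extends to an even $C^2$ function of $\varsigma$. Fix $c=c_0$. By (9), its gradient in $(a,\vartheta,\varsigma)$ vanishes at $(a_0,\vartheta_0,0)$. Its Hessian in $(a,\vartheta)$ is
$$\int\Lambda''(c_0+a_0\bar h)\binom{\bar h}{a_0\nabla\bar h}\binom{\bar h}{a_0\nabla\bar h}^{\!\top}e^{-t}dt+\begin{pmatrix}0&0\\0&a_0\int\nabla^2\bar h\,d\nu\end{pmatrix}\succ0.$$
The mixed derivatives with $\varsigma$ vanish by evenness. Since $\partial_s\bar h=w_1\partial_{b_1}\bar h$, we also have $\partial_\varsigma^2J_0=w_1^2\partial_{b_1}^2J_0>0$.

At the same point, (9) gives
$$J_1=a_0\Big(\alpha^\top\Big(\int\bar B_1d\nu\Big)\alpha+|e|^2\int\chi\,d\nu\Big)>0,\qquad J_l=a_0\,\alpha^\top\Big(\int\bar B_ld\nu\Big)\alpha>0.$$
Here $\int\chi\,d\nu>0$ because it is a diagonal entry of $\int\bar B_1d\nu$.

By compactness, we can choose a small closed ball $\mathcal B$ around $(a_0,\vartheta_0,0)$ in the variables $(a,\vartheta,v)$, and then $\tau,\kappa>0$, such that for $|c-c_0|\le\tau$,
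$$J_0\ge J_0(c,a_0,\vartheta_0,0)+3\kappa\ \text{ on }\partial\mathcal B,\qquad J_l\ge3\kappa\ \text{ on }\mathcal B\quad(1\le l\le D).\tag{11}$$
The radius is less than $\min(1,a_0)$. The radius, $\tau$ and $\kappa$ are independent of $\bar\mu$, $d$ and $n$. Strict convexity also gives a uniform $\kappa'>0$ with
$$\Lambda(c)-\Lambda(c_0)-\bar\mu(c-c_0)\ge2\kappa'\qquad\text{when }|c-c_0|=\tau.\tag{12}$$

*Step 4: transfer to the sample.* Write $\Psi_l=\psi_l^0+y\psi_l^1$. By (8), the functions $\psi_l^0+\mu\psi_l^1$, $\psi_l^1$ and $\omega$ form a test family, with parameters $(\bar\mu,c,a,\vartheta,\alpha)$. Apply Proposition 2 with $\delta/2$. For each direction $u$ that it provides, and each $y'$ with $\|y'-y\|_\infty\le\varepsilon_0$,
$$\Big|\frac1k\sum_i\Psi_l[i]\big|_{y=y_i'}-J_l\Big|\le2\varepsilon+C\varepsilon_0\le\kappa\tag{13}$$
uniformly, provided $\varepsilon$ and $\varepsilon_0$ are small. The term $C\varepsilon_0$ comes from applying (2) to $\omega$.

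Take also $\varepsilon_0\le\kappa'/(2\tau)$. By Chebyshev's inequality, for large $K$, the mean of every such $y'$ is within $\kappa'/\tau$ of $\bar\mu$ with probability at least $1-\delta/(2d)$. Work on both events, and use the labels $y'$ from now on.

For the chain (10),
$$nR=\sum_i\ell(c,y_i')+\sum_i\Psi_0[i].\tag{14}$$
Minimize this over the compact set $\mathcal K=[c_0-\tau,c_0+\tau]\times\mathcal B$. By (13), the second sum has absolute value at most $Ck$ there.

By (11) and (13), a point with $(a,\vartheta,v)\in\partial\mathcal B$ has larger loss than the center of $\mathcal B$ at the same $c$. By (12), moving $c$ from either endpoint to $c_0$ lowers the first sum by at least $\kappa'n$. This exceeds $2Ck$ when $K$ is large. Every minimizer is therefore interior, and hence is a local minimum among chains.

*Step 5: stability.* Fix any such minimizer. Up to scale, every nonzero affine function of $x$ has the form $\alpha_1s+\alpha_2+e\cdot x$, with $e\perp u$ and $|\alpha|^2+|e|^2=1$. The corresponding value of the quadratic form $S_1$ is $\sum_i\Psi_1[i]\ge2\kappa k$.

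Stationarity in $c$ gives $\sum_ir_i=0$. Thus replacing $B_l^D$ by $\bar B_l$ does not change $S_l$. For $l\ge2$, we obtain $\alpha^\top S_l\alpha=\sum_i\Psi_l[i]\ge2\kappa k$. The chain is stable.

*Step 6: values and counting.* By convexity and the endpoint comparison in Step 4, the best constant lies in $[c_0-\tau,c_0+\tau]$. Equation (14) then gives $|R-R_{\rm const}|\le Ck/n=CK_1d/n$ at the minimizer.

The output is a nonconstant function of $(u+v/\rho)\cdot x$. After normalization, this direction is within $1/\rho$ of $u$. Since $|u\pm u'|>2/\rho$, the $2^d$ directions are pairwise nonparallel, so the output functions are distinct.

Finally, suppose $m_{L-1}\ge n$. The inputs are almost surely distinct. Choose a linear form that separates them, and pass it through the first $L-2$ hidden layers on intervals where $\sigma'\ne0$. This preserves distinctness. A layer of $n$ units with a continuous nonpolynomial activation interpolates arbitrary values at $n$ distinct points (Pinkus, 1999, Theorem 5.1). Hence $\inf R=0$. ∎

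### Proof of Corollary 1 (no output bias)

Take $y'=y$ and one of the sets $\mathcal K$ above. Let $b$ be the output bias of a minimizer. Let $\mathcal K_b$ be the slice of $\mathcal K$ with this output bias.

Every minimizer over $\mathcal K_b$ also minimizes over $\mathcal K$. It is therefore interior to $\mathcal K$ and has positive definite splitting matrices. By compactness, the minimizers over $\mathcal K_b$ for sufficiently close datasets lie near these points, so they have the same two properties.

The proof of Proposition 1 applies unchanged with the output bias frozen at $b$. For the squared loss, freezing it is equivalent to removing it and subtracting $b$ from the labels. The interpolation argument in Step 6 uses no output bias, so the resulting local minima are suboptimal. ∎

### Proof of Theorem 2 (few samples)

Let $Z^l,H^l\in\mathbb R^{m_l\times n}$ collect the pre-activations and activations, and put $E^l=\partial R/\partial Z^l$. Backpropagation gives
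$$\nabla_{W^{[l]}}R=E^l(H^{l-1})^\top,\qquad E^l=\sigma'(Z^l)\circ\big((W^{[l+1]})^\top E^{l+1}\big).$$
We show by induction on $l$ that $E^l=0$ at every local minimum. For $l=1$, this follows from stationarity in $(W^{[1]},b^{[1]})$ and the linear independence of the vectors $(x_i,1)$.

Assume the claim for $l<L$. Since $\sigma'>0$, every local minimum satisfies
$$(W^{[l+1]})^\top E^{l+1}=0.\tag{15}$$
Fix a local minimum. If $H^l$ has rank $n$, then stationarity in $W^{[l+1]}$ gives $E^{l+1}=0$.

Otherwise, since $m_l\ge n$, there is $\kappa\ne0$ with $\kappa^\top H^l=0$. Adding $\gamma\kappa^\top$ to $W^{[l+1]}$ changes neither the loss nor $E^{l+1}$. For every small $\gamma$, the new point is therefore also a local minimum. Subtracting the two instances of (15) gives $\kappa\gamma^\top E^{l+1}=0$ for all small $\gamma$. Hence $E^{l+1}=0$.

At $l=L$, the claim says that all residuals vanish, so $R=0$. ∎
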